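Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON THE IOFFE–YUDIN FORMULA FOR AN ARBITRARY NUMBER OF PROBABILITY CONSTRAINTS

**Abstract.** On an atomless probability space we minimize the probability of one event, over decision rules, subject to lower bounds on the probabilities of $n$ others. For $n=2$, Ioffe and Yudin wrote the minimum as the largest of seven numbers. For every $n$ we find the unique shortest list of multipliers that gives such a formula for all data. Its length is $(1+o(1))\,3^{n(n+1)}/(4^n n!)$. Allowing a fixed error less than $1$ shortens the list by a factor of at most $n^{o(n)}$. Moreover, for each large $n$ there is a single problem whose value cannot be approximated within $\frac12-2^{-n}$ by a maximum of fewer than $3^{n^2-O(n^2/\log n)}$ affine functions, although the constant $\frac12$ approximates it within $\frac12$. The last two results use a recent estimate of Hu, Song and Wu for random matrices.

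Ioffe and Yudin ([1], Theorem 1) solved a nonconvex stochastic program with two probability constraints in closed form. They left aside the case of $n$ constraints, regarding the extra difficulty as combinatorial. This paper solves that case and measures the difficulty, for both exact and approximate formulas.

The reduction to a convex problem is classical ([2]), as is the description of a sum of polytopes through the hyperplanes normal to its edges ([3]). The arrangement that arises here appears in ([4], [5]). The count in Theorem 2 adapts to $\{-1,0,1\}$ an argument of Xie ([6]) on spans of random sign vectors, which continues ([7], [8]). Lower bounds for piecewise linear approximation of the value of a two-stage linear program are given in ([9]). In our problem the objective and the constraints involve only indicator functions, and the growth comes from the number of constraints. I know of no earlier counterpart of Theorems 3 and 4.

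**1°.** Let $(\Omega,\mathcal F,P)$ be a complete atomless probability space, and let $X,Y$ be separable Banach spaces, with $Y$ ordered. A *system* is a family of nonempty sets $G_0(\omega),\dots,G_n(\omega)\subset X$ with $\mathcal F\otimes\mathcal B(X)$-measurable graphs and with $G_0(\omega)\ne X$. A *rule* is a measurable map $x:\Omega\to X$. Let $\alpha\in[0,1]^n$ and $\bar y\in Y$. Let $\mathcal A(\omega):X\to Y$ be linear operators that take rules to measurable functions.

**Problem I.** Minimize $P\{x(\omega)\in G_0(\omega)\}$ over the rules satisfying

$$P\{x(\omega)\in G_i(\omega)\}\ge\alpha_i,\qquad i=1,\dots,n,\tag{1}$$

$$\mathbb E\,\mathcal A(\omega)x(\omega)\le\bar y.\tag{2}$$

**Problem II.** Minimize the same probability subject to (1) alone.

Until 7° we study Problem II. We call $\alpha$ *consistent* if (1) can be satisfied, and then write $S(\alpha)\in[0,1]$ for the value.

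The absence of atoms is not stated in ([1]), but it is needed there too: on a one-point space $S$ takes only the values $0$ and $1$.

Below, $T_d=\{-1,0,1\}^d$, $|\cdot|$ denotes Euclidean norm or cardinality, and logarithms are natural. The positive constants $c,C$ may change from line to line.

**2°.** Let $\varphi_i(x,\omega)$ be the indicator of $x\in G_i(\omega)$. For $\lambda\in\mathbb R^n_+$ put

$$h(\lambda,\omega)=\max_x\Big[\sum_{i=1}^n\lambda_i\varphi_i(x,\omega)-\varphi_0(x,\omega)\Big],\qquad H(\lambda)=\mathbb E\,h(\lambda,\omega),$$

$$D(\lambda,\alpha)=\lambda\cdot\alpha-H(\lambda).$$

Let $\Lambda_n$ be the set of $\lambda\in\mathbb R^n_+$ that satisfy $n$ equations

$$a\cdot\lambda=b,\qquad a\in T_n,\quad b\in\{0,1\},\tag{3}$$

with linearly independent vectors $a$. Put $N_n=|\Lambda_n|$. Allowing $b=-1$ gives the same set.

**Theorem 1.** *Let $n\ge1$.*

a) *For any system, $\alpha$ is consistent if and only if $\lambda\cdot\alpha\le\mathbb E\max_x\sum_{i\ge1}\lambda_i\varphi_i(x,\omega)$ for all $\lambda\in\Lambda_n$.*

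b) *For consistent $\alpha$, Problem II has a solution, and*

$$S(\alpha)=\max_{\lambda\ge0}D(\lambda,\alpha)=\max_{\lambda\in\Lambda_n}D(\lambda,\alpha).\tag{4}$$

*Let $\lambda$ attain the maximum. A rule satisfying (1) is optimal if and only if it attains $h(\lambda,\omega)$ almost surely and gives equality in (1) whenever $\lambda_i>0$.*

c) *There is one system for which each $\lambda\in\Lambda_n$ is, for some consistent $\alpha$, the only maximizer of $D(\cdot,\alpha)$ on $\mathbb R^n_+$. For this system $S$ is not a maximum of fewer than $N_n$ affine functions.*

The set $\Lambda_2$ consists of $(1,1)$, $(0,1)$, $(2,1)$, $(1,0)$, $(1,2)$, $(\frac12,\frac12)$, $(0,0)$. These points give the numbers (I)–(VII) of ([1]), in that order.

*Proof of a) and b).* Write $\varphi=(\varphi_0,\dots,\varphi_n)$. For $\sigma\subset\{0,1\}^{n+1}$ let $p_\sigma$ be the probability that $\varphi(X,\omega)=\sigma$. By the measurable projection and selection theorems, this event is measurable, and on it each $t\in\sigma$ is realized by a rule. Since $P$ is atomless, the event can be split in any proportions. Hence the vectors $\mathbb E\varphi(x(\omega),\omega)$ form exactly the polytope

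$$\Pi=\sum_{\sigma\neq\emptyset} p_\sigma\operatorname{conv}\sigma .$$

Problem II becomes the linear program $\min\{y_0:(y_0,y')\in\Pi,\ y'\ge\alpha\}$. This gives existence, and duality gives the first equality in (4).

The hyperplanes (3) cut $\mathbb R^n_+$ into closed pointed polyhedra with vertices in $\Lambda_n$. The function $H$ is affine on each of them, because two $0/1$ vectors differ by an element of $T_{n+1}$. The maximum is therefore attained at a vertex.

The optimality criterion follows from the identity

$$y_0-D(\lambda,\alpha)=[H(\lambda)-\lambda\cdot y'+y_0]+\lambda\cdot(y'-\alpha),$$

in which both terms are nonnegative.

By separation, consistency is equivalent to the inequality in a) for all $\lambda\ge0$. Both sides are linear on each cone into which the hyperplanes (3) with $b=0$ cut the orthant. It is therefore enough to test the extreme rays. Each of these meets $\Lambda_n$, as one sees by normalizing a nonzero coordinate to $1$. ∎

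Part c) and Theorems 3 and 4 rest on the next two lemmas.

**Lemma 1.** *Take finitely many pairs $(a_k,b_k)\in T_n\times\{0,1\}$ and weights $w_k\ge0$ with sum $1$. There is a system such that, for every choice of $\theta_k\in[0,1]$, some consistent $\alpha$ satisfies*

$$D(\mu,\alpha)=\sum_k w_k\big[\min(a_k\cdot\mu,\,b_k)-\theta_k\,a_k\cdot\mu\big]\qquad(\mu\ge0).\tag{5}$$

*Proof.* Take $X=\mathbb R$ and split $\Omega$ into events of probabilities $w_k$. Put $I_k=\{i:a_{ki}\ge0\}$ and $J_k=\{i:a_{ki}\le0\}$, so that $\mathbf 1_{I_k}-\mathbf 1_{J_k}=a_k$.

On the $k$-th event let $G_i\subset\{1,2\}$ contain $1$ exactly when $i\in I_k$, and $2$ exactly when $i\in J_k$. Let $G_0=\{3\}$ if $b_k=0$ and $G_0=\{1,3\}$ if $b_k=1$. All these sets are nonempty, and on this event

$$h(\mu,\omega)=\max(\mu\cdot\mathbf 1_{I_k}-b_k,\ \mu\cdot\mathbf 1_{J_k}).$$

The vector $\alpha=\sum_k w_k[(1-\theta_k)\mathbf 1_{I_k}+\theta_k\mathbf 1_{J_k}]$ is consistent and gives (5). ∎

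**Lemma 2.** *Suppose that a maximum of $N$ affine functions differs from $S$ by at most $\varepsilon$ at every consistent $\alpha$. Then there is $L\subset\mathbb R^n_+$ with $|L|\le N$ such that $\max_{\mu\in L}D(\mu,\alpha)\ge S(\alpha)-2\varepsilon$ at every consistent $\alpha$.*

*Proof.* Let $\ell(\alpha)=\nu\cdot\alpha+\ell(0)$ be one of the functions, and let $\mu$ be the positive part of $\nu$. Choose $(y_0,y')\in\Pi$ with $\mu\cdot y'-y_0=H(\mu)$. Obtain $\alpha'$ from $y'$ by setting to zero the coordinates where $\nu_i<0$. Then $\alpha'$ is consistent and

$$\mu\cdot y'+\ell(0)=\ell(\alpha')\le S(\alpha')+\varepsilon\le y_0+\varepsilon.$$

Thus $\ell(0)\le\varepsilon-H(\mu)$, and $\ell(\alpha)\le D(\mu,\alpha)+\varepsilon$ for all $\alpha\ge0$. Let $L$ consist of these vectors $\mu$. ∎

*Proof of Theorem 1c).* Apply Lemma 1 to all pairs $(a,b)$, with equal weights. Given $\lambda\in\Lambda_n$, put $\theta=1,\frac12,0$ according as $a\cdot\lambda$ is less than, equal to, or greater than $b$.

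Each term of (5) is then maximal at $\mu=\lambda$. A bracket with $\theta=\frac12$ equals $\frac12(b-|a\cdot\mu-b|)$, so it is maximal only on the hyperplane $a\cdot\mu=b$. These hyperplanes meet only in $\lambda$. The last assertion follows from Lemma 2 with $\varepsilon=0$. ∎

**3°.** We now count the terms of (4).

**Theorem 2.** *As $n\to\infty$,*

$$N_n=(1+o(1))\,\frac{3^{n(n+1)}}{4^n\,n!}.$$

Let $A$ be a $(d-1)\times d$ matrix with independent rows $a_1,\dots,a_{d-1}$ uniform in $T_d$. Let $M$ be the square matrix obtained by adding one more such row $a_d$. Call $A$ *simple* if its rank is $d-1$ and the only elements of $T_d$ in its row space are $0,\pm a_1,\dots,\pm a_{d-1}$.

We use a theorem of Nguyen and Wood ([10], Theorem 1.1). It implies that for each finite abelian group $B$,

$$P\{\mathbb Z^{d-1}/A\mathbb Z^d\cong B\}\longrightarrow\frac{1}{|B|\,|\operatorname{Aut}B|}\prod_{k\ge2}\zeta(k)^{-1}.$$

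By the Cohen–Lenstra identity these limits sum to $1$. Let $\Delta(A)\le\infty$ be the order of the quotient. It follows that

$$\lim_{K\to\infty}\limsup_{d\to\infty}P\{\Delta(A)>K\}=0.\tag{6}$$

In particular, $A$ has rank $d-1$ with probability $1-o(1)$. In that case $\Delta(A)$ is the greatest common divisor of its maximal minors.

**Lemma 3.** *The matrix $A$ is simple with probability $1-o(1)$.*

*Proof.* The weighting and divisibility steps follow ([6], §2.4.1). The conditioning on columns follows ([8], Lemma 2).

Let $\mathcal M$ be the set of matrices $M$ of rank $d-1$ with no zero row and no two rows equal up to sign. Such a matrix has a primitive integer relation $\sum z_ja_j=0$, unique up to sign, with at least three nonzero coefficients. Let $k(M)\ge1$ be the number of elements of $T_d$ in its row space, minus $2d-1$. Give $M$ the weight

$$\mathsf w(M)=3^{-d(d-1)}/k(M).$$

This weight is invariant under permutations of rows.

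The matrices in $\mathcal M$ with $z_d\ne0$ are exactly those obtained from a nonsimple $A$ of rank $d-1$ by appending one of the $k(M)$ additional vectors in its row space. Hence

$$P\{\operatorname{rank}A=d-1,\ A\text{ is not simple}\}=\mathsf w\{z_d\ne0\}.\tag{7}$$

If $z_d\neq0$, Cramer's rule shows that $z_d$ divides the product of any $z_j$ with any maximal minor of $A$. Since $z$ is primitive, $z_d$ divides $\Delta(A)$. By symmetry, $\mathsf w\{|z_j|>K\}\le P\{\Delta(A)>K\}$ for every $j$.

Fix $K\ge1$ and a small $\beta\in(0,\frac12)$, and put $q=\lfloor\beta d\rfloor$. By Markov's inequality, (7) is at most

$$\beta^{-1}P\{\Delta(A)>K\}+3^dP(\mathcal B).\tag{8}$$

Here $\mathcal B$ is the event that the rows of $M$ satisfy an integer relation $z$ with at least three nonzero coefficients, at most $q$ of which exceed $K$ in modulus.

To estimate $P(\mathcal B)$, let $\xi$ be uniform in $T_d$. If $z_1z_2\ne0$, then $z_1\xi_1+z_2\xi_2$ takes the value $0$ with probability at most $3/9$, and any other value with probability at most $2/9$. Consequently $P\{z\cdot\xi=0\}\le7/27$ whenever $z$ has at least three nonzero coordinates. If it has at least $s$ nonzero coordinates, the Littlewood–Offord inequality also gives the bound $C/\sqrt s$. Put $\rho_s=\min(7/27,\,C/\sqrt s)$, with $\rho_0=7/27$.

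Fix a set $J$ of $q$ indices and integer values in $[-K,K]$ for the coordinates outside $J$, with $s$ of these values nonzero. Let $\mathcal Z$ be the set of vectors that have these values and at least three nonzero coordinates. Its span has dimension at most $q+1$.

Suppose that all columns of $M$ annihilate an element of $\mathcal Z$. Then their restrictions to this span, as linear functionals, are generated by some $q$ of them. For each choice of $q$ column indices, condition on those columns and pick an element of $\mathcal Z$ that they annihilate, if there is one. The other columns must annihilate it too, which has probability at most $\rho_s^{d-q}$. Therefore

$$3^dP(\mathcal B)\le3^d\binom dq^2\sum_{s=0}^d\binom ds(2K)^s\rho_s^{d-q}.$$

The terms with $s\le\sqrt d$ contribute at most $e^{o(d)}3^d\binom dq^2(7/27)^{d-q}$. Since $3\cdot7/27<1$, this tends to zero for a sufficiently small absolute constant $\beta$. The other terms contribute at most $(CK)^dd^{-d/8}$, which also tends to zero. Now let $d\to\infty$ and then $K\to\infty$ in (8), and use (6). ∎

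If $A$ is simple and its kernel vector has $i$-th coordinate zero, then $e_i$ lies in the row space, so $\pm e_i$ is a row. This has probability $o(1)$. Hence, with probability $1-o(1)$, the matrix $A$ is simple and its kernel vector has no zero coordinate.

*Proof of Theorem 2.* Put $Q_s=3^{s(s+1)}/(4^ss!)$. Let $N_s^+$ count the points of $\Lambda_s$ with all coordinates positive, with $N_0^+=1$. Restricting each point to its support gives $N_n=\sum_s\binom nsN_s^+$.

A positive point of $\Lambda_s$ yields $2^s$ vectors $\lambda$ by changes of sign. For each of them, $(\lambda,1)$ spans the kernel of at least $2^ss!$ matrices of size $s\times(s+1)$ with entries in $\{-1,0,1\}$, since rows can be permuted and negated. Thus $N_s^+\le Q_s$.

If one of these matrices is simple, there are exactly $2^ss!$ of them. Lemma 3 and the remark after it, with $d=n+1$, therefore give $N_n^+\ge(1-o(1))Q_n$.

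Finally, $Q_s/Q_{s-1}=9^s/(4s)>1$. So the terms with $s<n$ total at most $2^nQ_{n-1}=o(Q_n)$. ∎

**4°.** One might hope that most terms of (4) matter only at very high precision. This is not so.

Let $N_n(\varepsilon)$ be the least size of a set $L\subset\mathbb R^n_+$ such that

$$\max_{\mu\in L}D(\mu,\alpha)\ge S(\alpha)-\varepsilon\tag{9}$$

for every system and every consistent $\alpha$. The set $L$ need not lie in $\Lambda_n$. Theorem 1 gives $N_n(0)=N_n$, and the choice $L=\{0\}$ gives $N_n(1)=1$.

**Theorem 3.** *For each $\gamma>0$ there is $n_0$ such that, for all $n\ge n_0$ and $0\le\varepsilon<1$,*

$$(1-\varepsilon)^{2n}\,n^{-\gamma n}\,N_n\le N_n(\varepsilon)\le N_n.$$

*In particular, for every fixed $\varepsilon\in[0,1)$,*

$$\log N_n(\varepsilon)=n^2\log3-(1+o(1))\,n\log n.$$

The leading term persists when the formula may be fitted to the system.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every sufficiently large $n$ there is a system such that any maximum of affine functions that differs from $S$ by at most $\frac12-2^{-n}$ at all consistent $\alpha$ has at least $3^{\,n^2-Cn^2/\log n}$ terms.*

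To prove these theorems, we construct problems in which a useful multiplier must be exponentially long and must stay close to a prescribed line. We also show that few of these lines can be close to any one direction.

**5°.** Keep the notation $A,M$ of 3°, and let $s_1\ge s_2\ge\cdots$ denote singular values. We need the following results.

Rudelson and Vershynin ([11], Proposition 2.3 and Theorem 4.1) proved that $\|A\|\le C\sqrt d$ with probability $1-o(1)$. They also proved that, for $m=1,2$, large $d$ and all $t\ge0$,

$$P\{\operatorname{dist}(a_d,\operatorname{span}(a_1,\dots,a_{d-m}))\le t\}\le Ct^m+e^{-cd}.\tag{10}$$

Hu, Song and Wu ([12], Theorem 1.1, for the set $\{-1,0,1\}$) proved that, for each $\gamma>0$ and all $t\ge0$,

$$P\{\sqrt d\,s_d(M)\le t\}\le Ct+2d^23^{-d}+C_\gamma d^{1+\gamma}3^{-d}.$$

Let $\mathcal E$ be the event that $M$ has a zero row or column, or two rows or two columns equal up to sign. It is a union of $2d^2$ events of probability $3^{-d}$, each of which forces singularity. Any two of them impose at least $2d-1$ independent linear equations on the entries. Hence $P(\mathcal E)\ge2d^23^{-d}-O(d^49^{-d})$, and

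$$P\{\sqrt d\,s_d(M)\le t,\ M\notin\mathcal E\}\le C_\gamma\,(t+d^{1+\gamma}3^{-d}).\tag{11}$$

When $A$ has rank $d-1$, let $u$ be a unit vector in its kernel. Let $v_1,\dots,v_{d-1}$ be the basis of the row space dual to the rows, and put $V=\sum_j|v_j|$. Every $x\in\mathbb R^d$ equals $(u\cdot x)u+\sum_j(a_j\cdot x)v_j$, so

$$\operatorname{dist}(x,\mathbb Ru)\le\sum_j|v_j|\,|a_j\cdot x|.\tag{12}$$

Given a constant $K$, call $A$ *regular* if the following hold:

(i) $A$ is simple, and $u$ has no zero coordinate;

(ii) $\|A\|\le K\sqrt d$, and $A$ has no zero column and no two columns equal up to sign;

(iii) $V\le Kd$;

(iv) some $a_0\in T_d$ satisfies $0<|a_0\cdot u|\le K3^{-d}$.

**Lemma 4.** *There is an absolute constant $K$ such that, for large $d$, the matrix $A$ is regular with probability at least $3/4$.*

*Proof.* For large $K$, conditions (i) and (ii) hold with probability $1-o(1)$.

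The number $1/|v_j|$ is the distance from $a_j$ to the span of the other $d-2$ rows. By (10) with $m=2$, all $|v_j|$ are at most $d$ with probability $1-o(1)$, and $\mathbb E\min(|v_j|,d)\le C$. So (iii) fails with probability at most $C/K+o(1)$.

For (iv), condition on linearly independent $a_1,\dots,a_{d-2}$. Write $a'$ for the projection of $a$ onto the plane orthogonal to them. The lines $\mathbb Ra'$, for $a\in T_d$ with $a'\ne0$, form a finite set of at least two points on the circle $\mathbb R/\pi\mathbb Z$. For each such point $p$, choose $a(p)\in T_d$ representing the next point in cyclic order.

Call $p$ *exceptional* if the arc from $p$ to the next point is longer than $\sqrt K\,3^{-d}$, or if $|a(p)'|>\sqrt K$. The arcs have total length $\pi$. The map $p\mapsto a(p)$ is injective, and the mean of $|a'|^2$ over $T_d$ is $4/3$. Hence there are at most $C3^d/\sqrt K$ exceptional points.

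If $A$ is simple, the point $p=\mathbb Ra_{d-1}'$ is represented only by $\pm a_{d-1}$. The probability that $A$ is simple and this point is exceptional is therefore at most $2C/\sqrt K$. If $p$ is not exceptional, then $a_0=a(p)$ satisfies (iv), because $u$ lies in the plane and is perpendicular to $p$. It remains to take $K$ large. ∎

Fix this $K$ from now on.

**Lemma 5.** *Let $\gamma>0$, let $d$ be sufficiently large, and let $r\ge d^{1+\gamma}3^{-d}$. Let $W$ be a finite set of unit vectors in $\mathbb R^d$. Suppose that for every regular $A$, some $x\in W$ satisfies $\operatorname{dist}(x,\ker A)\le r$. Then*

$$|W|\ge(C_\gamma r)^{-(d-1)}.$$

*Proof.* We first show that for all $t>0$,

$$P\{A\text{ is regular},\ |a_d\cdot u|\le t\}\le C_\gamma(t+d^{1+\gamma}3^{-d}).\tag{13}$$

For $t\ge d^{-3}$ this follows from (10) with $m=1$. Let $t<d^{-3}$.

Let $\mathcal G$ be the event that $M\notin\mathcal E$ and $s_{d-1}(M)\ge1/(Kd)$. It is invariant under permutations of rows. If $A$ is regular, (12) gives $s_{d-1}(M)\ge s_{d-1}(A)\ge1/(Kd)$. By (i) and (ii), $\mathcal G$ then holds unless $a_d\in\{0,\pm a_1,\dots,\pm a_{d-1}\}$.

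Let $\delta_j$ be the distance from the $j$-th row of $M$ to the span of the others, and let $Z$ count the indices with $\delta_j\le t$. By symmetry, the left side of (13) is at most

$$2d\,3^{-d}+\mathbb E[\mathbf 1_{\mathcal G}Z/d].$$

For invertible $M$ we have $\sum\delta_j^{-2}=\sum s_j^{-2}$, both sides being the sum of the squared entries of $M^{-1}$. On $\mathcal G$ this gives

$$Z\le t^2s_d^{-2}+t^2K^2d^3\le t^2s_d^{-2}+\tfrac12.$$

Since $Z$ is an integer, $Z/d\le\min\big(1,\,2t^2/(ds_d^2)\big)$. For singular $M$ this holds with the right side read as $1$. Consequently

$$\mathbb E[\mathbf 1_{\mathcal G}Z/d]\le\int_0^1P\big\{\sqrt d\,s_d\le t\sqrt{2/y},\ M\notin\mathcal E\big\}\,dy,$$

and (11) yields (13).

Next put

$$\Phi(A)=3^{-d}\sum_{a\in T_d}e^{-|a\cdot u|/r}.$$

Integrating (13) at $t=ry$ against $e^{-y}dy$ gives $\mathbb E[\Phi(A);\,A\text{ regular}]\le2C_\gamma r$. By Lemma 4 and Markov's inequality, the set $\mathcal R$ of regular matrices with $\Phi(A)\le8C_\gamma r$ has probability at least $1/2$.

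Say that $x\in W$ *serves* $A$ if $\operatorname{dist}(x,\ker A)\le r$. Suppose that $x$ serves some $A^*\in\mathcal R$. Fix this matrix and its unit kernel vector $u^*$. For any regular $A$ served by $x$, we can choose the sign of $u$ so that $|u-u^*|\le4r$. By (ii),

$$\sum_j|a_j\cdot u^*|\le\sqrt d\,|A(u^*-u)|\le4Kdr.$$

The vector $u^*$ is fixed and the rows of $A$ are independent. By Markov's inequality, the last displayed bound holds with probability at most

$$e^{4Kd}\,\Phi(A^*)^{d-1}\le e^{4Kd}(8C_\gamma r)^{d-1}.$$

Every matrix in $\mathcal R$ is served, so $|W|\,e^{4Kd}(8C_\gamma r)^{d-1}\ge1/2$. Enlarging $C_\gamma$ completes the proof. ∎

**6°.** We can now prove the two lower bounds.

*Proof of Theorem 3.* The upper bound follows from (4). Let $L$ be a finite set satisfying (9), and put $\eta=1-\varepsilon$. Let $L^\pm$ consist of all vectors obtained from elements of $L$ by changing signs of coordinates.

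Take $d=n$, a regular matrix $A$, and $a_0$ as in (iv). Choose the sign of $u$ so that $\delta=a_0\cdot u>0$. The vector $\delta u-a_0$ lies in the row space. After negating some rows, which changes neither the kernel nor the numbers $|v_j|$, it is a nonnegative combination of the rows. Normalizing, we obtain weights $w_j\ge0$ with sum $1$ such that

$$\sum_{j=0}^{n-1}w_ja_j=\tau u,\qquad0<\tau\le\delta\le K3^{-n}.$$

For $\mu\in\mathbb R^n$ define

$$F(\mu)=\Big(1-\frac\eta3\Big)\sum_{j=0}^{n-1}w_j\min(a_j\cdot\mu,1)-\frac{\eta}{6V}\sum_{j=1}^{n-1}|v_j|\,|a_j\cdot\mu|.$$

Since $-|s|=\min(s,0)+\min(-s,0)$, this function has the form (5), with total weight $1$ and all $\theta_k=0$.

The vectors $a_0,\dots,a_{n-1}$ are independent, so some $\lambda$ satisfies $a_j\cdot\lambda=1$ for all $j$. Then $F(\lambda)=1-\eta/2$. Choose a diagonal sign matrix $\Gamma$ with $\Gamma\lambda\ge0$, and apply Lemma 1 to $\mu\mapsto F(\Gamma\mu)$. By (4), the resulting problem has value at least $1-\eta/2$. By (9), some $\mu\in L^\pm$ has $F(\mu)\ge\eta/2$.

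Bounding each minimum in $F$ by its first argument gives $\tau\,u\cdot\mu\ge\eta/2$. Hence

$$|\mu|\ge\eta\,3^n/(2K).$$

Bounding each minimum by $1$ and using (12) gives

$$\operatorname{dist}(\mu,\mathbb Ru)\le6V/\eta\le6Kn/\eta.$$

Thus $\mu/|\mu|$ lies within $12K^2n3^{-n}\eta^{-2}$ of $\ker A$.

For $n$ large in terms of $\gamma$, Lemma 5 therefore applies to the normalized nonzero elements of $L^\pm$, with $\gamma/2$ in place of $\gamma$ and $r=n^{1+\gamma/2}3^{-n}\eta^{-2}$. It gives

$$2^n|L|\ge\Big(\frac{\eta^2\,3^n}{C_{\gamma/2}\,n^{1+\gamma/2}}\Big)^{n-1}.$$

Theorem 2 implies $N_n\le C^n3^{n^2}n^{-n}$. Hence $|L|\ge\eta^{2n}n^{-\gamma n}N_n$ for $n\ge n_0(\gamma)$. The logarithmic formula follows from Theorem 2 and Stirling's formula. ∎

*Proof of Theorem 4.* We use $o(n)$ of the coordinates to force every useful multiplier to be long.

Alon and Vu ([13]) proved that there are invertible $k\times k$ matrices with entries $0,1$ whose inverse has an entry of modulus $k^{(1/2+o(1))k}$. Take such a matrix $B$ with $k=\lceil10n/\log n\rceil$. For large $n$ the entry exceeds $36^n$ in modulus.

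Permute the columns of $B$ so that this entry lies in the last row $y$ of $B^{-1}$. Negate some rows $B_j$ so that $y\ge0$. Put $\tau=1/\sum_j y_j$ and $w_j=\tau y_j$. Then

$$\sum_jw_jB_j=\tau e_k,\qquad0<\tau\le36^{-n}.\tag{14}$$

The solution $\lambda'$ of $B\lambda'=(1,\dots,1)$ has last coordinate $1/\tau>0$. By negating some of the first $k-1$ columns we arrange that $\lambda'\ge0$. This preserves (14).

Put $m=n-k+1$ and $\eta=2^{-n}$. For $\mu\in\mathbb R^n$ write $\mu'=(\mu_1,\dots,\mu_k)$ and $\mu''=(\mu_k,\dots,\mu_n)$. The two blocks share one coordinate. Our system is the one given by Lemma 1 for two kinds of pairs:

- the pairs $(B_j,1)$, acting on $\mu'$, with weights $(1-\eta)w_j$;
- the pairs $(a,0)$ for all $a\in T_m$, acting on $\mu''$, with weights $\eta3^{-m}$.

Suppose that a maximum of $N$ affine functions approximates its value within $\frac12-\eta$. Let $L$ be the set given by Lemma 2.

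Take a regular matrix $A$ with $d=m$, and a diagonal sign matrix $\Gamma$ such that all coordinates of $\Gamma u$ are positive. For pairs of the first kind put $\theta=0$. For pairs of the second kind put $\theta=1,\frac12,0$ according as $a\cdot\Gamma u$ is negative, zero or positive. Let $\alpha$ be the corresponding consistent vector.

Each term of the second kind in (5) is nonpositive, and vanishes when $\mu''$ is a positive multiple of $\Gamma u$. Extend $\lambda'$ to a vector $\lambda\ge0$ whose second block is such a multiple. Then $S(\alpha)\ge D(\lambda,\alpha)=1-\eta$. Hence some $\mu\in L$ satisfies

$$D(\mu,\alpha)\ge(1-\eta)-(1-2\eta)=\eta.$$

Put $x=\Gamma\mu''$. Among the terms of the second kind keep only those with $a=\pm\Gamma a_j$. This gives

$$\eta\le(1-\eta)\sum_{j=1}^kw_j\min(B_j\cdot\mu',1)-\eta\,3^{-m}\sum_{j=1}^{m-1}|a_j\cdot x|.$$

By (14), it follows that $|x|\ge\mu_k\ge\eta/\tau$. It also follows that $\sum_j|a_j\cdot x|\le3^m/\eta$. By (12), for large $n$,

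$$\operatorname{dist}(x/|x|,\ker A)\le Km\,3^m\tau\eta^{-2}\le Km\,3^m9^{-n}\le m^23^{-m}.$$

At most $2^mN$ vectors $x$ arise as $A$ varies. Lemma 5 with $\gamma=1$ yields

$$N\ge2^{-m}(Cm^23^{-m})^{-(m-1)}=3^{\,n^2-O(n^2/\log n)}.\qquad∎$$

**7°.** Finally we restore constraint (2), with the expectation taken as a Bochner integral. Following ([1]), call a sequence of rules $x_l$ *almost admissible* if

$$\liminf_l P\{x_l\in G_i\}\ge\alpha_i\quad(1\le i\le n),\qquad \mathbb E\mathcal Ax_l=y_l'+y_l'',\quad y_l'\le\bar y,\quad y_l''\to0.$$

The *relaxed value* of Problem I is the infimum of $\liminf_l P\{x_l\in G_0\}$ over these sequences. The next statement extends the first assertion of Theorem 4 of ([1]) to all $n$.

**Corollary.** *If an almost admissible sequence exists, then $\alpha$ is consistent, and the relaxed value of Problem I is given by (4).*

*Proof.* Since $\Pi$ is compact, $\alpha$ is consistent and the relaxed value is at least $S(\alpha)$.

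Let $x_l$ be almost admissible, and let $x^*$ solve Problem II. Replace $x^*$ by zero on a set of probability at most $1/l$, so as to obtain a rule $x_l^*$ with $\mathcal Ax_l^*$ bounded. Put $z_l=x_l-x_l^*$.

Approximate $\mathcal Az_l$ in $L^1$ by a simple function within $1/(2l^2)$. Form an event $F_l$ by taking the fraction $1/l$ of each level set of that function. Then $P(F_l)=1/l$ and

$$\big\|\,l\,\mathbb E[\mathbf 1_{F_l}\mathcal Az_l]-\mathbb E\mathcal Az_l\,\big\|\le1/l.$$

The rule $\tilde x_l=x_l^*+l\,\mathbf 1_{F_l}z_l$ differs from $x^*$ with probability at most $2/l$. It also satisfies $\|\mathbb E\mathcal A\tilde x_l-\mathbb E\mathcal Ax_l\|\le1/l$. So the sequence $\tilde x_l$ is almost admissible, and $P\{\tilde x_l\in G_0\}\to S(\alpha)$. ∎
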